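# Penalising the biases enforces sparsity without a skip connection, up to a sharp logarithmic term

Claude

*Autonomous unpublished manuscript*

## Abstract

Boursier and Flammarion studied univariate ReLU networks with one hidden layer and penalised biases. Their sparse recovery theorem states that the minimal norm interpolator has the fewest possible kinks, provided that the network has a free skip connection and the data have no long convex or concave stretch. We remove both hypotheses. For any data and without a skip connection, every minimiser has at most $B+4\log_{1+\sqrt2}\gamma+29$ kinks. Here $\gamma$ is the angular mesh ratio of the inputs, and $B$ is an explicit count that never exceeds twice the optimum and equals it under their data assumption. The term $B$ is attained, and the logarithmic term is optimal up to an additive constant. For inputs in $[-1,1]$, the minimiser is unique and has at most $B+3$ kinks. Uniqueness fails on any larger symmetric interval, and on $[-\sqrt3,\sqrt3]$ even the labels $y_i=x_i$ can force one kink per data point. With a skip connection, we also give a necessary and sufficient condition for sparse recovery on convex stretches of any length.

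## 1 Introduction

Weight decay penalises the size of a network's parameters, yet it often produces functions that need few neurons. The simplest setting in which to explain this is interpolation on the real line with one hidden ReLU layer. If the biases are not penalised, minimisers can have arbitrarily many kinks (Savarese et al., 2019; Hanin, 2021; Debarre et al., 2022).

Boursier and Flammarion (2023) showed that penalising the biases changes the picture. When an unpenalised affine term, called a *skip connection*, is added to the network, the minimiser is unique (their Theorem 2). Their Theorem 3 states that it is a sparsest interpolator if no six consecutive data points are strictly convex or strictly concave (their Assumption 1). They leave two questions open.

**Question 1.** How sparse is the minimiser for arbitrary data, and when is it a sparsest interpolator?

**Question 2.** What remains of sparsity and uniqueness without the skip connection?

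On Question 1, they state a criterion for convex stretches of exactly six points. They also observe numerically that longer stretches can nearly double the number of kinks. Nakhleh and Nowak (2025) obtain sparsest interpolators for arbitrary data, but with a different, non-convex penalty.

On Question 2, the skip connection has often been treated as a harmless convenience, for instance in the study of overfitting by Joshi et al. (2024). Drabik et al. (2026) justify this for classification, under a mild condition on the inputs. For regression, Kim et al. (2025) give a data set with a continuum of minimisers once the skip connection is removed. General results bound the number of neurons by counting activation cones (de Dios and Bruna, 2020; Wang et al., 2022; Del Grande et al., 2026). In dimension one, these bounds grow linearly with the sample size. We know of no earlier bound for regression without a skip connection in terms of the sparsest interpolator.

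**Contributions.** Let $s$ be the least number of kinks of an interpolator. Section 2 defines a count $B$ with $s\le B\le 2s$, which equals $s$ exactly when Assumption 1 of Boursier and Flammarion holds. Section 3 develops the duality arguments used throughout.

Section 4 answers Question 1. Theorem 1 characterises the minimiser by local conditions, bounds its number of kinks by $B$, and decides when it is a sparsest interpolator. It also isolates a boundary case, with one more kink, in which the earlier recovery theorem needs a correction.

Section 5 answers Question 2 and contains the main result, Theorem 2. The table summarises it together with Theorems 3 and 4, for arbitrary labels and no skip connection.

| Inputs | Largest number of kinks beyond $B$ | Always unique? |
|---|---|---|
| in $[-1,1]$ | exactly $3$ | yes |
| in $[-c,c]$, $1<c<\sqrt3$ | bounded in terms of $c$ | no |
| in $[-\sqrt3,\sqrt3]$ or in $\mathbb R$, with mesh ratio at most $\Gamma$ | $4\log_{1+\sqrt2}\Gamma+O(1)$ | no, for large $\Gamma$ |

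The main text gives the statements and ideas. Complete proofs are in the Appendix.

## 2 Infinite width networks in angular coordinates

Fix $n\ge3$, inputs $x_1<\dots<x_n$ and labels $y_i\in\mathbb R$. Let $\sigma(z)=z_+=\max(0,z)$. We minimise $\frac12\sum_j(a_j^2+w_j^2+b_j^2)$ over interpolating networks $\sum_ja_j\sigma(w_jx+b_j)$ of any width. After the usual rescaling (see Bach, 2017), a network is a signed measure $\mu$ on $\mathbb R/2\pi\mathbb Z$, with
$$f_\mu(x)=\int\sigma(x\cos t-\sin t)\,d\mu(t).$$
The problems without and with a skip connection are
$$\min_\mu\|\mu\|_{\rm TV}\quad\text{such that } f=f_\mu \text{ interpolates},\tag{P0}$$
$$\min_{\mu,a_0,b_0}\|\mu\|_{\rm TV}\quad\text{such that } f=f_\mu+a_0x+b_0\text{ interpolates}.\tag{P1}$$
Optimal measures have finite support by Lemma 2, so allowing infinite width changes nothing. A *minimiser* is an optimal function $f:\mathbb R\to\mathbb R$, and $K(f)$ is its number of kinks. All interpolators below are continuous and piecewise affine with finitely many kinks.

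We use the variable $\theta=\arctan x\in I=(-\pi/2,\pi/2)$ and identify $f$ with $F(\theta)=f(\tan\theta)\cos\theta$. The neuron $t$ becomes $\sigma(\sin(\theta-t))$. Affine functions become *sinusoids*, by which we mean linear combinations of $\cos$ and $\sin$. Every interpolator has a unique expression
$$F(\theta)=\text{sinusoid}+\sum_{t\in I}\kappa(t)\,\sigma(\sin(\theta-t)).$$
Its kinks are the points $t$ with $\kappa(t)\neq0$, and the *sign* of a kink is that of its *weight* $\kappa(t)$. For $f_\mu$, we have $\kappa(t)=\mu(\{t\})+\mu(\{t+\pi\})$.

The *nodes* are $\theta_i=\arctan x_i$. The *cells* are the intervals $[\theta_i,\theta_{i+1}]$, of lengths $g_i$, and their interiors are the *open cells*. The *windows* are $W_i=(\theta_{i-1},\theta_{i+1})$ for $2\le i\le n-1$. The *span* and the *mesh ratio* are
$$\Theta=\theta_n-\theta_1<\pi,\qquad \gamma=\frac{\max_ig_i}{\min_ig_i}.$$
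Throughout, $\rho=1+\sqrt2$.

### 2.1 Runs and sparsest interpolators

Put $\delta_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i}$ and, for $2\le i\le n-1$,
$$d_i=\sqrt{1+x_i^2}\,(\delta_i-\delta_{i-1}).$$
Let $\beta_i$ be the continuous function that is a sinusoid on each cell, equals $1$ at $\theta_i$ and vanishes outside $W_i$. It is positive on $W_i$. The next lemma is the classical formula for second divided differences.

**Lemma 1.** *A finitely supported $\kappa$ gives the kink weights of an interpolator if and only if*
$$\sum_t\kappa(t)\beta_i(t)=d_i\qquad(2\le i\le n-1).\tag{1}$$

A *run* is a maximal set $J=\{k,\dots,l\}$ of consecutive indices on which $d_i$ has a constant non-zero sign. Write $\bar J=[\theta_k,\theta_l]$ and $W_J=(\theta_{k-1},\theta_{l+1})$. Define
$$s=\sum_{J}\big\lceil |J|/2\big\rceil,\qquad B=\sum_J\max(1,|J|-1).$$
The least number of kinks of an interpolator is $s$ (Debarre et al., 2022; Boursier and Flammarion, 2023, Lemma 4). Clearly $s\le B\le2s$. Moreover, $B=s$ if and only if every run has length at most three, which is Assumption 1 of Boursier and Flammarion.

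A kink is *regular* if it lies in $\bar J$ for some run $J$ with the same sign as the kink.

## 3 Dual certificates

For $\lambda\in\mathbb R^n$, let
$$\varphi(t)=\sum_i\lambda_i\,\sigma(\sin(\theta_i-t)),\qquad P(t)=\varphi(t),\qquad Q(t)=\varphi(t+\pi),\qquad L=P-Q.$$
The functions $P$ and $Q$ correspond to the two orientations of a neuron with its kink at $t$. They are continuous, and they are sinusoids on each cell. Their difference $L(t)=\sum_i\lambda_i\sin(\theta_i-t)$ is a single sinusoid on $\mathbb R$. Moreover,
$$\varphi=L\ \text{ on }A:=[\theta_n-\pi,\theta_1],\qquad\varphi=0\ \text{ on }[\theta_n,\theta_1+\pi].\tag{2}$$
In particular, $Q(\theta_1)=P(\theta_n)=0$.

Call $\varphi$ *feasible* for (P0) if $|\varphi|\le1$, and feasible for (P1) if also $L\equiv0$. A measure is *aligned* with $\varphi$ if its positive part is carried by $\{\varphi=1\}$ and its negative part by $\{\varphi=-1\}$. The following lemma is standard (Duval and Peyré, 2015; Del Grande et al., 2026).

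**Lemma 2.** *Each problem has a solution. Each also has a* certificate*, meaning a feasible $\varphi$ such that an interpolating measure is optimal if and only if it is aligned with $\varphi$. Any feasible $\varphi$ with which some interpolating measure is aligned is a certificate. The set $\{|\varphi|=1\}$ is finite.*

Fix a certificate. The amplitude $r$ of $L$ is at most $2$. A point $t\in I$ is a *contact* of sign $\varepsilon\in\{\pm1\}$ and type $P$ if $\varepsilon P(t)=1$, and similarly for type $Q$. Every kink of a minimiser is a contact of the same sign. A *cancelling pair* consists of contacts $t\le t'$ of opposite signs in a common window.

**Lemma 3.**

- *(a) A contact $t$ of sign $\varepsilon$ has type $P$ if and only if $\varepsilon L(t)\ge0$, and type $Q$ if and only if $\varepsilon L(t)\le0$.*
- *(b) A cell contains at most two contacts of a given sign. If it contains two, $L$ changes sign strictly between them.*
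- *(c) If an open cell contains contacts $t<t'$, then $L\not\equiv0$ and their midpoint is a zero or an extremum of $L$.*
- *(d) For each cancelling pair, there is $\theta\in[t,t']$ such that*
$$|L(\theta)|=\cos(\theta-t)+\cos(t'-\theta)\ge1+\cos(t'-t)>0.\tag{3}$$
- *(e) At most one contact lies outside $[\theta_1,\theta_n]$.*

By (d), the skip connection rules out cancelling pairs. Without it they can occur, but each one must span a fixed ratio of scales.

**Lemma 4.** *Let $\nu$ be an extremum of $L\not\equiv0$. A cancelling pair with $\nu<t\le t'<\nu+\pi/2$ satisfies $t'-\nu\ge\rho\,(t-\nu)$. The mirror statement holds to the left of $\nu$.*

## 4 Minimal norm interpolator with a skip connection

An interpolator is *taut* on a run $J$ if the following hold.

- **(T1)** All its kinks in $W_J$ lie in $\bar J$ and have the sign of $J$.
- **(T2)** For each $i\in J$, all its kinks in $W_i$ are at the same distance $\alpha_i$ from $\theta_i$.
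- **(T3)** $\alpha_i+\alpha_{i+1}\ge g_i$ whenever $i,i+1\in J$.

The radius $\alpha_i$ is well defined, because $W_i$ contains a kink by (1). Condition (T3) says that the intervals $[\theta_i-\alpha_i,\theta_i+\alpha_i]$ of neighbouring nodes meet.

### 4.1 Recovering a sparsest interpolator

A *splitting* of a run partitions it into blocks of consecutive indices. All blocks have size two, except for one block of size one or three when $|J|$ is odd. A splitting assigns radii as follows, where arguments lie in $(0,\pi)$.

- For a block $\{j\}$, set $\alpha_j=0$.
- For a block $\{j,j+1\}$, set $\alpha_j=\arg\big(|d_j|+|d_{j+1}|e^{\mathrm ig_j}\big)$ and $\alpha_{j+1}=g_j-\alpha_j$.
- For a block $\{j-1,j,j+1\}$, set $\alpha_j=\arg\big(|d_j|+|d_{j-1}|e^{\mathrm ig_{j-1}}+|d_{j+1}|e^{\mathrm ig_j}\big)$, $\alpha_{j-1}=g_{j-1}-\alpha_j$ and $\alpha_{j+1}=g_j-\alpha_j$.

The splitting is *admissible* if these radii satisfy (T3) and are positive on any block of size three. A run has one splitting if its length is even, and $|J|$ splittings if it is odd.

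**Theorem 1.** *Problem (P1) has a unique minimiser $f^*$, and $K(f^*)\le B+1$. If $g_1,g_{n-1}\le\pi/2$, then:*

1. *$f^*$ is the only interpolator that has only regular kinks and is taut on every run;*
2. *$K(f^*)\le B$;*
3. *$K(f^*)=s$ if and only if every run has an admissible splitting.*

Uniqueness is due to Boursier and Flammarion. We include a short proof because we reuse its argument. Item 2 gives their recovery statement when $B=s$. Item 3 extends their six-point criterion, which is the case $|J|=4$, to all lengths.

**Remark 1.** The condition $g_1,g_{n-1}\le\pi/2$ means $1+x_1x_2\ge0$ and $1+x_{n-1}x_n\ge0$. It is absent from Theorem 3 of Boursier and Flammarion, but it is needed there as well. Appendix A gives four points with $B=s=1$ and $K(f^*)=2$.

## 5 Minimal norm interpolators without a skip connection

**Theorem 2.** *For any data, every minimiser $f$ of (P0) has the following properties.*

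1. $K(f)\le B+4\log_\rho\gamma+29$.
2. *If $\Theta<2\pi/3$, then $K(f)\le B+2\log_\rho\dfrac1{2-\sec(\Theta/2)}+24$.*
3. *For all but at most $6\log_\rho\gamma+30$ runs $\{k,\dots,l\}$, we have $f=f^*$ on $[x_{k-1},x_{l+1}]$.*

For example, suppose that the labels are generated by any network with $m$ neurons. Then every minimiser has at most $2m+4\log_\rho\gamma+29$ kinks, whatever the sample size. Item 3 transfers the description of Section 4 to (P0) on all but logarithmically many runs.

The proof sets aside the two end cells and the cells near a zero or an extremum of $L$. Elsewhere there are at most $B$ regular kinks, and every other kink belongs to a cancelling pair. By Lemma 4, these pairs grow geometrically on both sides of an extremum of $L$. Two sides and two kinks per pair give the factor $4$.

A span of at most $\pi/2$ excludes cancelling pairs altogether.

**Theorem 3.** *Suppose that $\Theta\le\pi/2$, or equivalently $1+x_1x_n\ge0$. Then, for all labels, (P0) has a unique minimiser $f$, and $K(f)\le B+3$.*

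This covers inputs in $[-1,1]$, and also arbitrary non-negative inputs.

### 5.1 Sharpness of the bounds

**Theorem 4.**

1. *For every pattern of signs of $(d_i)$, there are data with $\gamma=1$ for which (P0) and (P1) have the same unique minimiser, with exactly $B$ kinks.*
2. *For every $\Gamma\ge40$, there are data with inputs in $[-\sqrt3,\sqrt3]$, $\gamma\le\Gamma$ and $B=s$, for which (P0) has a unique minimiser, with at least $s+4\log_\rho\Gamma-25$ kinks.*
3. *For every even $n\ge4$, there are $n$ inputs in $[-\sqrt3,\sqrt3]$ for which (P0) with labels $y_i=x_i$ has a unique minimiser, with exactly $n$ kinks.*
4. *There are data with inputs in $[-1,1]$ whose minimiser for (P0) has $B+3$ kinks.*
5. *For every $c>1$, there are four data points with inputs in $[-c,c]$ for which (P0) has infinitely many minimisers.*

Item 1 confirms the numerical observation of Boursier and Flammarion: strictly convex data can require $n-3$ kinks although $\lceil(n-2)/2\rceil$ suffice. Item 2 shows that both the coefficient of $\log\gamma$ and the threshold $2\pi/3$ in Theorem 2 are optimal. In item 3, the minimiser with a skip connection has no kink at all.

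Following Kim et al. (2025), we construct the certificate first and read the data from it. In items 2 and 3, kinks of alternating signs appear at geometric scales around the origin. This resembles chattering in optimal control (Fuller, 1960), although we use no result from that theory.

## 6 Conclusion

Penalising the biases yields sparse univariate interpolators for arbitrary labels, with or without a skip connection. Long convex stretches cost at most a factor of two. Removing the skip connection adds $4\log_{1+\sqrt2}\gamma+O(1)$ kinks to this bound in the worst case, and at most three on $[-1,1]$. We have not optimised the additive constants in Theorem 2. The proofs rely on the ordering of the inputs and do not extend directly to several dimensions.

# Appendix

We use three facts about a sinusoid $S$ on an interval $[u,v]$ with $0<v-u<\pi$.

- **(S1)** $S(\theta)=\dfrac{S(u)\sin(v-\theta)+S(v)\sin(\theta-u)}{\sin(v-u)}$. Hence an inequality between sinusoids that holds at both ends holds throughout.
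- **(S2)** If $S\le1$ on $[u,v]$, then $S=1$ at no more than one point $t$. Otherwise (S1) would give $S>1$ midway between two such points. If $t$ is interior, then $S=\cos(\cdot-t)$.
- **(S3)** $S$ is odd about each of its zeros.

The examples use the following way to specify $\varphi$.

- **(S4)** Let $L$ be a sinusoid. Let $P$ be continuous on $[\theta_1,\theta_n]$ and a sinusoid on each cell, with $P(\theta_1)=L(\theta_1)$ and $P(\theta_n)=0$. Then $(L,P)$ arises from some $\lambda$. Moreover, $|\varphi|\le1$ if and only if $|P|,|P-L|\le1$ on $[\theta_1,\theta_n]$ and $|L|\le1$ on $A$.

Indeed, such pairs form a space of dimension $n$. By (2), the pair determines $\varphi$, and $\lambda_i$ is the jump of $\varphi'$ at $\theta_i$. The linear map $\lambda\mapsto(L,P)$ is therefore injective, hence onto. The last assertion also follows from (2).

## A Discussing the condition on the end cells

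Take the nodes $-60^\circ,40^\circ,60^\circ,70^\circ$. Generate the labels by the measure $\mu$ with unit masses at $30^\circ$ and $50^\circ$. By (1), $d_2,d_3>0$, so $B=s=1$.

Let $L=0$. On the three cells, let $P$ equal respectively
$$\cos(\cdot-30^\circ),\qquad\cos(\cdot-50^\circ),\qquad\cot(10^\circ)\sin(70^\circ-\cdot).$$
By (S4), this defines a $\varphi$ that is feasible for (P1), and $\mu$ is aligned with it. Thus $f^*=f_\mu$, which has two kinks.

## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 1

Regard $d_i$ as a linear functional of $f$. It vanishes on affine functions. For $f=(x-\tau)_+$, the difference $\delta_i-\delta_{i-1}$ equals $H_i(\tau)$, where $H_i$ is the piecewise affine hat function at $x_i$. For the neuron $\cos t\,(x-\tan t)_+$, this gives $d_i=H_i(\tan t)\cos t/\cos\theta_i=\beta_i(t)$. Linearity yields (1). Conversely, two label vectors with the same $(d_i)$ differ by the values of an affine function. ∎

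### B.2 Proof of Lemma 2

Put $Y_i=y_i\cos\theta_i$. The interpolating measures form a weak-* closed set. It is non-empty, since the piecewise affine interpolant of the data is a network. By compactness, the minimum $N(Y)$ is attained.

The function $N$ is a seminorm on $\mathbb R^n$. Choose $\lambda$ with $\lambda\cdot Y=N(Y)$ and $|\lambda\cdot Z|\le N(Z)$ for all $Z$. Taking for $Z$ the values of one neuron gives $|\varphi|\le1$. For (P1), $N$ vanishes on the values of sinusoids, so $L\equiv0$.

For any feasible $\varphi$ and any interpolating $\mu$,
$$\lambda\cdot Y=\int\varphi\,d\mu\le\|\mu\|_{\rm TV},$$
with equality exactly when $\mu$ is aligned with $\varphi$. This proves both statements about certificates. Finally, $\varphi$ is a sinusoid on each of finitely many arcs, so $\{|\varphi|=1\}$ is finite. ∎

### B.3 Proof of Lemma 3

(a) We have $\max(\varepsilon P(t),\varepsilon Q(t))=1$ and $\varepsilon P-\varepsilon Q=\varepsilon L$.

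(b) By (S2), the cell contains at most one contact of each sign and type. If two distinct contacts have the same sign, one has only type $P$ and the other only type $Q$. Now apply (a).

For (c) and (d), let $\varepsilon,\varepsilon'$ be the signs of $t,t'$, and let $S,S'\in\{P,Q\}$ be their types.

(c) By (S2), $\varepsilon S=\cos(\cdot-t)$ and $\varepsilon'S'=\cos(\cdot-t')$ on the cell. These functions are linearly independent, so the types differ. Therefore $\pm L=\cos(\cdot-t)\pm\cos(\cdot-t')$. This is a non-zero multiple of the cosine or the sine of $\theta-(t+t')/2$.

(d) Let $W_i$ contain the pair, and let $\theta$ be the point of $[t,t']$ closest to $\theta_i$. Either $\theta=t$, or $t$ is interior to a cell containing $\theta$. In both cases $\varepsilon S(\theta)=\cos(\theta-t)$. Likewise $-\varepsilon S'(\theta)=\cos(t'-\theta)$. Adding the two gives
$$\varepsilon(S-S')(\theta)=2\cos\tfrac{t'-t}2\,\cos\big(\theta-\tfrac{t+t'}2\big)\ge1+\cos(t'-t)>0.$$
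The types thus differ, and (3) follows.

(e) By (2), at such a contact $|L|=1$, while $|L|\le1$ on a neighbourhood. It is therefore an extremum of a non-zero sinusoid, and $I$ contains at most one of these. ∎

### B.4 Proof of Lemma 4

Translate so that $\nu=0$, and consider the sinusoid
$$S(\theta)=\cos(\theta-t)+\cos(t'-\theta)-2\cos\theta.$$
Since $r\le2$, (3) shows that $S\le0$ somewhere on $[t,t']$. On the other hand, $S(t')=1+\cos(t'-t)-2\cos t'>0$. By (S1), $S(t)\le0$, that is, $1+\cos(t'-t)\le2\cos t$. Hence
$$\sin\frac{t'-t}2\ge\sqrt2\,\sin\frac t2\ge\sin\frac{\sqrt2\,t}2,$$
where the second inequality uses concavity of the sine. Both outer arguments lie in $[0,\pi/2]$, so $t'-t\ge\sqrt2\,t$. ∎

### B.5 Two consequences

**Lemma 5.** *Let $f$ be a minimiser of either problem. A kink in $[\theta_2,\theta_{n-1}]$ that shares no window with a kink of the opposite sign is regular. There are at most $B$ regular kinks, disregarding any in a cell inside which $L$ changes sign. There are at most $B+1$ in total.*

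*Proof.* Let such a kink have sign $\varepsilon$. If it is at $\theta_i$, then $\varepsilon d_i>0$ by (1). If it is in $(\theta_i,\theta_{i+1})$, then $\varepsilon d_i,\varepsilon d_{i+1}>0$. In both cases it is regular.

The set $\bar J$ is either one point or a union of $|J|-1$ cells. By Lemma 3(b), each cell contains at most one kink of the sign of $J$, or two if $L$ changes sign inside it. There is at most one cell of the latter kind, since $\Theta<\pi$. ∎

**Lemma 6.** *Suppose that there is no cancelling pair and that $L$ does not change sign in $(\theta_1,\theta_n)$. If the difference $G$ of two minimisers has a kink in $(\theta_1,\theta_n)$, then every open cell contains a contact, and these contacts all have the same sign.*

*Proof.* The kinks of $G$ are contacts, and their weights satisfy (1) with right-hand side zero. Contacts in a common window have the same sign. By Lemma 3(b), a contact at an interior node $\theta_i$ is the only one in $W_i$, so it is not a kink of $G$. Also, each open cell contains at most one contact. Equation (1) now shows that one of the two open cells of $W_i$ contains a kink of $G$ if and only if the other does. ∎

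## C Proofs of Section 4

### C.1 Taut interpolators

**Lemma 7.** *Let $J$ be a run.*

1. *An interpolator satisfying (T1) is taut on $J$ if and only if some continuous function $S\le1$ on $\bar J$ is a sinusoid on each cell and equals $1$ at all its kinks in $\bar J$.*
2. *Two interpolators that are taut on $J$ coincide on $W_J$.*
3. *A minimiser of either problem is taut on $J$ if its kinks in $W_J$ are regular and $L$ does not change sign inside $\bar J$.*

*Proof.* Let $S$ be the sinusoid on $[\theta_i,\theta_{i+1}]$ with end values $\cos\alpha$ and $\cos\alpha'$, where $\alpha,\alpha'\in[0,\pi]$. We first show that
$$S\le1\text{ on the cell}\iff\alpha+\alpha'\ge g_i.\tag{4}$$
If $\alpha+\alpha'\ge g_i$, choose $t$ in the cell with $t-\theta_i\le\alpha$ and $\theta_{i+1}-t\le\alpha'$. Then $S\le\cos(\cdot-t)$ by (S1). Otherwise choose $t$ with both inequalities strictly reversed, which gives $S(t)>1$.

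*Item 1.* Given $S$, (S2) yields $S(\theta_i)=\cos(\theta_i-t)$ for every $i\in J$ and every kink $t\in W_i$. This gives (T2), and (4) gives (T3). Conversely, define $S$ by $S(\theta_i)=\cos\alpha_i$. Then $S\le1$ by (4). A kink at $\theta_i$ has $\alpha_i=0$. For a kink $t$ in an open cell, $S$ agrees with $\cos(\cdot-t)$ at both ends of the cell. Thus $S=1$ at every kink.

*Item 2.* Let $\kappa,\tilde\kappa$ be the weights on $\bar J$, and let $S$ be associated with $\kappa$ by item 1. On $\bar J$ we have $S=\sum_{i\in J}S(\theta_i)\beta_i$. Hence (1) gives
$$\sum_t|\kappa(t)|=\sum_{i\in J}S(\theta_i)|d_i|=\sum_t|\tilde\kappa(t)|S(t)\le\sum_t|\tilde\kappa(t)|.$$
By symmetry, equality holds. Both weights are thus supported on $\{S=1\}$, which has at most one point per cell. If such a point lies in $[\theta_i,\theta_{i+1})$, then $\beta_i$ is positive there and vanishes at all later such points. So (1) determines the weights from left to right, and $\kappa=\tilde\kappa$. The difference of the interpolators is then a sinusoid on $W_J$ that vanishes at both ends.

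*Item 3.* Regularity gives (T1). Let $\varepsilon$ be the sign of $J$. By Lemma 3(a), item 1 applies with $S=\varepsilon P$ or $S=\varepsilon Q$. ∎

### C.2 Proof of Theorem 1

Here $L\equiv0$. There are no cancelling pairs by (3), and all contacts lie in $(\theta_1,\theta_n)$ by (2). A contact $t$ in the first open cell satisfies $\cos(t-\theta_1)=\pm P(\theta_1)=0$. Hence $t=\theta_1+\pi/2$ and $g_1>\pi/2$. The same argument applies to the last cell. As $\Theta<\pi$, the two open end cells contain at most one contact between them.

By Lemma 6, the difference of two minimisers has no kink, so it vanishes. Lemma 5 gives $K(f^*)\le B+1$.

Now suppose that $g_1,g_{n-1}\le\pi/2$. All kinks of $f^*$ are then regular. Lemma 5 gives item 2. By Lemma 7, $f^*$ is taut on every run, and any interpolator as in item 1 has the same kink weights as $f^*$. This proves item 1.

For item 3, fix a run $J$. Join $i$ and $i+1$ if $f^*$ has a kink in $(\theta_i,\theta_{i+1})$. This partitions $J$ into blocks. By (T2), a block of size $m\ge2$ carries exactly $m-1$ kinks. A block of size one carries one kink, at its node.

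The excess of this count over $m/2$ is $0$ for $m=2$, is $1/2$ for $m\in\{1,3\}$, and is at least $1$ otherwise. So $\bar J$ contains at least $\lceil|J|/2\rceil$ kinks, with equality if and only if the blocks form a splitting.

Consider a block of size two or three, with $j$ as in the definition of its radii. Let $h$ range over the other indices of the block, and put $g_{jh}=|\theta_h-\theta_j|$. Place a kink at distance $\alpha\in(0,\min_hg_{jh})$ from $\theta_j$ towards each $\theta_h$, with the sign of $J$ and absolute weight $c_h$. By (S1), the equations (1) for the block read
$$|d_h|=\frac{c_h\sin\alpha}{\sin g_{jh}},\qquad|d_j|=\sum_h\frac{c_h\sin(g_{jh}-\alpha)}{\sin g_{jh}}.$$
They have a solution, which is then positive, exactly when
$$|d_j|\sin\alpha=\sum_h|d_h|\sin(g_{jh}-\alpha).$$
This means $\alpha=\arg\big(|d_j|+\sum_h|d_h|e^{\mathrm ig_{jh}}\big)$.

Therefore, if the blocks of $f^*$ form a splitting, the radii of $f^*$ are the prescribed ones, and the splitting is admissible. Conversely, an admissible splitting provides $\lceil|J|/2\rceil$ kinks that satisfy (1) on $J$. Substitute them for the kinks of $f^*$ in $\bar J$. By Lemma 1 this defines an interpolator, which is taut on $J$. By Lemma 7 it coincides with $f^*$ on $W_J$. Summing over the runs proves item 3. ∎

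## D Proofs of Section 5

If a certificate of (P0) has $L\equiv0$, every minimiser of (P0) also solves (P1), by Lemma 2. Theorems 2 and 3 then follow from Theorem 1. In D.1 and D.2 we therefore assume $L\not\equiv0$.

### D.1 Proof of Theorem 2

Let $\nu$ be an extremum of $L$. The zeros and extrema of $L$ form the set $\Sigma=\nu+\frac\pi2\mathbb Z$, which has at most two points in $[\theta_1,\theta_n]$.

**Marked cells.** Mark the two end cells, and both cells of every window that meets $\Sigma$. A point lies in at most two windows, which together cover three cells. So at most eight cells are marked.

By Lemma 3(b), each marked cell contains at most two kinks, except for at most one that contains up to four. With Lemma 3(e), at most $19$ kinks lie in marked cells or outside $[\theta_1,\theta_n]$.

Among the remaining kinks, at most $B$ are regular, by Lemma 5. The same lemma shows that each of the others belongs to an *ordinary pair*: two kinks $t<t'$ of opposite signs in a window $W_i$ disjoint from $\Sigma$. If there are $M$ ordinary pairs, then
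$$K(f)\le B+19+2M.\tag{5}$$

**Counting ordinary pairs.** By Lemma 3(c), each open cell of such a window contains at most one kink. Hence $\theta_i\in[t,t']$. A kink strictly between $t$ and $t'$ would have to be at $\theta_i$. It would then share both a sign and a cell with $t$ or $t'$, contradicting Lemma 3(b). Ordinary pairs therefore consist of consecutive kinks, and their intervals have disjoint interiors.

The interval $I$ embeds in $\mathbb R/\pi\mathbb Z$, where the complement of $\Sigma$ consists of two open arcs. The distance to $\nu+\pi\mathbb Z$ maps each arc isometrically onto $(0,\pi/2)$. Suppose that one arc contains $N\ge1$ ordinary pairs. Their images are intervals with ends
$$D_1<D_1'\le D_2<D_2'\le\dots\le D_N<D_N'.$$
Lemma 4 gives $D_j'\ge\rho D_j$. Consequently,
$$D_N'\ge\rho^{N-1}D_1',\qquad D_N'\le\frac{\rho}{\sqrt2}\,(D_N'-D_N)<\sqrt2\,\rho\max_ig_i.\tag{6}$$
The interval of the first pair contains a node whose window lies in the arc, so $D_1'\ge\min_ig_i$. It follows that
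$$N<2+\log_\rho(\sqrt2\,\gamma)<2.4+\log_\rho\gamma.$$
Thus $M<4.8+2\log_\rho\gamma$, and (5) proves item 1.

**Small span.** If $[\theta_1,\theta_n]$ contains an extremum of $L$, one of its ends lies within $\Theta/2$ of that extremum. Since $|L|\le1$ at both ends, $r\le\sec(\Theta/2)$. Otherwise $A$ contains an extremum, and $r\le1$.

Put $e=2-\sec(\Theta/2)\in(0,1)$. By (3), every cancelling pair satisfies
$$\tfrac12(t'-t)^2\ge1-\cos(t'-t)\ge2-r\ge e.$$
So $D_1'\ge\sqrt{2e}$. Since $D_N'<\pi/2$, (6) gives $N<1.12+\frac12\log_\rho(1/e)$ on each arc. Now (5) proves item 2.

**Comparison with $f^*$.** Call $i$ *mixed* if $W_i$ contains kinks of $f$ of both signs. At most four windows meet $\Sigma$. Every other mixed index has an ordinary pair with $\theta_i\in[t,t']\subset W_i$, and this pair determines $i$. So there are at most $M+4$ mixed indices.

Discard the following runs:

- those containing $2$ or $n-1$;
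- the run, if any, such that $L$ changes sign inside $\bar J$;
- those containing or adjacent to a mixed index.

This discards at most $3+3(M+4)<30+6\log_\rho\gamma$ runs. For any other run $J$, the kinks of $f$ and of $f^*$ in $W_J$ are regular by Lemma 5. By Lemma 7, both functions are taut on $J$ and they coincide on $W_J$. ∎

### D.2 Proof of Theorem 3

**There is no cancelling pair.** The sinusoid $\cos(\theta-\theta_1)+\cos(\theta_n-\theta)$ equals $1+\cos\Theta\ge1\ge|L|$ at $\theta_1$ and $\theta_n$. By (S1), it dominates $|L|$ between them. For $\theta_1<t\le\theta\le t'<\theta_n$, it is strictly smaller than $\cos(\theta-t)+\cos(t'-\theta)$. This excludes (3).

**The end cells.** A contact $t$ in the first open cell cannot have type $Q$, since $Q(\theta_1)=0\ne\cos(t-\theta_1)$. So $P=\pm\cos(\cdot-t)$ on this cell, and $t$ is the only contact in $[\theta_1,\theta_2)$. Symmetrically, a contact in the last open cell has only type $Q$, and $(\theta_{n-1},\theta_n]$ contains at most one contact.

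Let $\omega$ be the difference of two optimal measures, and let $G$ be the angular form of $f_\omega$. It vanishes at all nodes. We bound $K(f)$ and prove $\omega=0$ in two cases.

**Case 1: $L$ has no zero in $(\theta_1,\theta_n)$.** Lemma 5, the previous paragraph and Lemma 3(e) give $K(f)\le B+2+1$.

Contacts in the two open end cells cannot have the same sign, by their types and Lemma 3(a). By Lemma 6, $G$ has no kink in $(\theta_1,\theta_n)$. Each contact $t$ in this interval has a single sign and a single type. Hence $\omega$ has no mass at $t$ or $t+\pi$.

By (2), $\omega$ is therefore supported on $A$, where it has at most two atoms by (S2). At the nodes, a neuron $t\in A$ acts as $\sin(\cdot-t)$. Two such neurons are linearly independent there, so $\omega=0$.

**Case 2: $L$ has a zero $\zeta\in(\theta_1,\theta_n)$.** The extremum $\nu=\zeta-\pi/2$ is interior to $A$. Hence $r\le1$, and $\nu$ is the only point of $A$ at which $|\varphi|$ can equal $1$. In particular, $\theta_1$ and $\theta_n$ are not contacts.

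Suppose that both open end cells contain contacts, say $t<t'$. Then $\cos(t-\theta_1)=|L(\theta_1)|\le\sin(\zeta-\theta_1)$, and likewise $\cos(\theta_n-t')\le\sin(\theta_n-\zeta)$. It follows that
$$(t-\theta_1)+(\theta_n-t')\ge\pi-\Theta\ge\Theta,$$
which contradicts $t<t'$. Therefore $K(f)\le(B+1)+1+1$. After reflecting the inputs if necessary, we may assume that the last open cell contains no contact.

We claim that $G$ has no kink in $(\theta_1,\theta_n)$. Otherwise let $t'\in(\theta_k,\theta_{k+1}]$ be the last one, where $k\le n-2$. Equation (1) for $G$ at $k+1$ gives another kink $t_k\in(\theta_k,t')$. As contacts, these two points have the same sign $\varepsilon$. By Lemma 3(b), they are the only contacts of their cell, and $t_k<\zeta<t'$.

The function $G$ vanishes on $[t',\theta_n]$, which contains two nodes. On $[t_k,t']$ it thus equals $S_0=c\sin(t'-\cdot)$ for some $c\ne0$. In particular, $G(t_k)\ne0$.

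We now move leftwards. Suppose that $j\ge2$, that the first contact $t_j$ in $[\theta_j,\theta_{j+1}]$ is interior and has sign $\varepsilon$, and that $G(t_j)\ne0$. Near $\theta_j$, the function $G$ is a non-zero sinusoid, which cannot vanish at both $\theta_j$ and $\theta_{j-1}$. So $G$ has a kink $t_{j-1}\in(\theta_{j-1},\theta_j)$.

This point is a contact of sign $\varepsilon$, and the only contact of its cell by Lemma 3(b). It has the same type as $t_j$ by Lemma 3(a). Continuity at $\theta_j$ then gives $\cos(\theta_j-t_{j-1})=\cos(t_j-\theta_j)$. Thus $\theta_j$ is the midpoint of $t_{j-1}$ and $t_j$, and (S3) gives $G(t_{j-1})=-G(t_j)$.

We reach a contact $t_1$ in the first open cell, with $|G(t_1)|=|S_0(t_k)|$. Since $t_1$ has type $P$, so do all the $t_j$, and $t'$ has type $Q$. The atoms of $\omega$ are therefore among $\nu,t_1,\dots,t_k,t'+\pi$. On $[\theta_1,t_1]$ this gives
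$$G=S_0+c_0\sin(\cdot-\nu).$$
As $G(\theta_1)=0$, we have $c_0\ne0$. Hence $r=1$ and $\varepsilon L=\cos(\cdot-\nu)$.

The identity $P(\theta_1)=L(\theta_1)$ now gives $\theta_1=(\nu+t_1)/2$. Applying (S3) to the sinusoid above yields $|S_0(\nu)|=|G(t_1)|=|S_0(t_k)|$. Since $0<t'-t_k<t'-\nu<\pi$, the two angles $t'-t_k$ and $t'-\nu$ sum to $\pi$. Therefore
$$1=\varepsilon Q(t')=\cos(t'-t_k)-\cos(t'-\nu)=2\cos(t'-t_k).$$
So $t'-\nu=2\pi/3$ and $t_k-\nu=\pi/3$, whence $\theta_1-\nu\le\pi/6$. This implies $\Theta>t'-\theta_1\ge\pi/2$, a contradiction.

The claim is proved. Contacts other than $\zeta$ have a single type. So $\omega$ consists at most of opposite masses at $\zeta$ and $\zeta+\pi$, and of a mass at $\nu$. At the nodes, $G$ is then a combination of $\sin(\cdot-\zeta)$ and $\sin(\cdot-\nu)$. These are independent, so $\omega=0$. ∎

### D.3 A family of certificates

Let $p\ge2$ and $0<t_1<\dots<t_p=\pi/3-t_1$. Put $r=2\cos t_1$, and choose signs $\varepsilon_j$ with $\varepsilon_p=-1$. Assume that
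$$1+\cos(t_{j+1}-t_j)<r\cos t_j\qquad\text{whenever }\varepsilon_j\ne\varepsilon_{j+1}.\tag{7}$$
For $j<p$, define $\xi_j\in(t_j,t_{j+1})$ as the midpoint if $\varepsilon_j=\varepsilon_{j+1}$. Otherwise define it by
$$\cos(\xi_j-t_j)+\cos(t_{j+1}-\xi_j)=r\cos\xi_j.\tag{8}$$
A solution exists, because the left side is smaller than the right side at $t_j$ by (7), and larger at $t_{j+1}$. Put $\xi_p=\pi/3$ and take the $2p$ nodes $\pm\xi_j$. The inputs lie in $[-\sqrt3,\sqrt3]$. With $\tau_j=\tan t_j$, let
$$h_j(x)=\begin{cases}(x-\tau_j)_+&\text{if }\varepsilon_j=1,\\-(\tau_j-x)_+&\text{if }\varepsilon_j=-1.\end{cases}$$

**Lemma 8.** *Suppose that some non-negative combination of the $2p$ functions $h_j(x)$ and $-h_j(-x)$ interpolates the labels. Then the minimisers of (P0) are exactly the non-negative combinations that do so.*

*Proof.* Let $L=r\cos$ and $\xi_0=0$. On $[\xi_{j-1},\xi_j]$, put $P=\cos(\cdot-t_j)$ if $\varepsilon_j=1$, and $P=L-\cos(\cdot-t_j)$ otherwise. Extend $P$ by $P(-\theta)=L(\theta)-P(\theta)$.

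Since $L=\cos(\cdot-t_1)+\cos(\cdot+t_1)$, the function $P$ is a single sinusoid on the central cell. It is continuous by the choice of the $\xi_j$. Also $P(\pi/3)=\cos t_1-\cos t_1=0$, so that $P(-\pi/3)=L(-\pi/3)$. Thus (S4) applies. On $A=[-2\pi/3,-\pi/3]$, we have $|L|\le r/2<1$.

On the central cell, $P$ and $-Q$ are the two functions $\cos(\cdot\pm t_1)$. On $[\xi_{j-1},\xi_j]$ with $j\ge2$, they are $\cos(\cdot-t_j)$ and
$$R(\theta)=L(\theta)-\cos(\theta-t_j)=(r-\cos t_j)\cos\theta-\sin t_j\sin\theta.$$
We have $R>-1$, since $L>0$. As $R$ is decreasing, it remains to check that $R(\xi_{j-1})<1$.

If $\varepsilon_{j-1}\ne\varepsilon_j$, then (8) gives $R(\xi_{j-1})=\cos(\xi_{j-1}-t_{j-1})<1$. Otherwise $\xi_{j-1}>t_j/2$, so $R(\xi_{j-1})\le(r-1)\cos\xi_{j-1}<1$.

By symmetry, $\varphi$ is feasible. The signed neurons at which $|\varphi|=1$ are, up to positive factors, exactly $h_j(x)$ and $-h_j(-x)$. Lemma 2 concludes the proof. ∎

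For $2\le j<p$, equation (1) at the node $\xi_j$ involves only the weights at $t_j$ and $t_{j+1}$. At $\xi_1$, it involves the weights at $-t_1$, $t_1$ and $t_2$. The corresponding function $\beta$ equals $\sin(\cdot+\xi_1)/\sin2\xi_1$ on the central cell, so
$$\beta(t_1)>\beta(-t_1)>0.\tag{9}$$

### D.4 Proof of Theorem 4

**Item 1.** Take equally spaced nodes. For each prescribed run of length at least two, place a kink at the midpoint of every cell of $\bar J$. For a run of length one, place a kink at its node. Give each kink the weight $\pm1$, according to the sign of its run, and generate the labels by the measure $\mu=\kappa$.

By (1), the $d_i$ have the prescribed signs. The function $f_\mu$ has $B$ kinks, all regular, and is taut on every run. Hence $f_\mu=f^*$ by Theorem 1. Any measure representing $f^*$ up to an affine function has mass at least $\sum_t|\kappa(t)|=\|\mu\|_{\rm TV}$. The two problems thus have the same value, and every minimiser of (P0) equals $f^*$.

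**Item 2.** Let $\eta=5/\Gamma\le1/8$, and define
$$e_0=4\eta,\qquad e_{k+1}=\rho e_k+e_k^3+3\eta.$$
Let $q$ be the last index with $e_q\le1/2$. The sequence $(t_j)$ consists of the triples
$$e_k-3\eta,\quad e_k-2\eta,\quad e_k-\eta\qquad(0\le k\le q),$$
followed by $t_{p-1}=3/4$ and $t_p=\pi/3-\eta$. In particular, $t_1=\eta$. Give the $k$th triple the sign $(-1)^{q-k+1}$, and give the last two points the sign $-1$.

*Condition (7).* Signs change only between $t=e_k-\eta$ and $t'=e_{k+1}-3\eta$, for $k<q$. Since $\arcsin z\le z+z^3$ on $[0,1/2]$,
$$t'-t\ge\sqrt2\,e_k+e_k^3\ge2\arcsin(e_k/\sqrt2).$$
Therefore
$$1+\cos(t'-t)\le2-e_k^2<2-t^2-\eta^2\le2\cos\eta\cos t,$$
as required.

*Mesh ratio.* Consecutive $t_j$ are at least $\eta$ apart, and each has a neighbour of the same sign. Every cell therefore has length at least $\eta/2$. Hence $\gamma\le4\pi/(3\eta)\le\Gamma$.

*Labels.* Generate the labels by $f=\sum_{j\le p-2}a_j\big(h_j(x)-h_j(-x)\big)$ with all $a_j>0$. Choose $a_{j+1}/a_j$ so that $d=0$ at $\xi_j$ whenever $\varepsilon_j\ne\varepsilon_{j+1}$. These conditions involve disjoint pairs of coefficients, so they can all be met. Also $d=0$ at $\xi_{p-1}$.

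By (1) and (9), $d$ has sign $\varepsilon_j$ at every other $\xi_j$ with $j<p$. The signs are reversed at $-\xi_j$. On each side of the origin, there are thus $q$ runs of length two and one of length three. So
$$B=s=2(q+2),\qquad K(f)=6(q+1),\qquad K(f)-s=4(q+1)-2.$$

*Uniqueness.* By Lemma 8, $f$ is a minimiser. Any minimiser has non-positive weights at $t_{p-1}$ and $t_p$. Since $d=0$ at $\xi_{p-1}$, both weights vanish. Equation (1) then determines the weights at $t_{p-2},\dots,t_2$ in turn, and likewise on the left. By (9), the two equations at $\pm\xi_1$ determine the weights at $\pm t_1$. All coefficients in Lemma 8 are thus determined.

*Size of $q$.* We have $e_{k+1}+3\eta\le\rho(1+e_k^2)(e_k+3\eta)$, and
$$\sum_{k\le q}e_k^2\le\frac1{4(1-\rho^{-2})}<\ln2.$$
Hence $1/2<e_{q+1}\le14\eta\rho^{q+1}$, so $q+1>\log_\rho(\Gamma/140)$. As $4\log_\rho140<23$, we obtain $K(f)-s\ge4\log_\rho\Gamma-25$.

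**Item 3.** Let $n=2p$, and set
$$t_j=\frac{4^{j-1}\pi}{3(1+4^{p-1})},\qquad\varepsilon_j=(-1)^{p-j+1}.$$
Condition (7) holds, since $1+\cos3t_j<2\cos^2t_j\le r\cos t_j$. Consider the functions
$$u_\pm(x)=\sum_ja_j\big(h_j(x)\pm h_j(-x)\big).$$
By (1), (9) and the alternation of signs, the values of $u_\pm$ at the inputs are collinear if and only if $a_{j+1}=c_j^\pm a_j$ for all $j<p$, where the $c_j^\pm$ are positive constants.

Take a positive solution for $u_-$. This function is odd and positive at $\sqrt3$. After rescaling, it interpolates $y_i=x_i$. It has $2p$ kinks, and it is a minimiser by Lemma 8.

For uniqueness, split the difference of two minimisers into its even and odd parts. They have the forms $u_+$ and $u_-$, and both vanish at the inputs. If one part is non-zero, then up to sign all its coefficients are positive. This is impossible for $u_-$, since it would give $u_-(\sqrt3)>0$.

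For $u_+$, put $X_j=\tan\xi_j$. For $x\ge0$,
$$h_j(x)+h_j(-x)=\begin{cases}(x-\tau_j)_+&\text{if }\varepsilon_j=1,\\-2\tau_j-(x-\tau_j)_+&\text{if }\varepsilon_j=-1.\end{cases}$$
If $\varepsilon_1=-1$, then $u_+(X_1)<0$. If $\varepsilon_1=1$, the equality $u_+(X_1)=u_+(X_2)$ reads $a_1(X_2-X_1)=a_2(X_2-\tau_2)$. Thus $a_2>a_1$, and
$$u_+(X_1)\le a_1(X_1-\tau_1)-2a_2\tau_2<0.$$
Both cases contradict $u_+(X_1)=0$.

**Items 4 and 5.** Let $u\in[\pi/6,\pi/4)$ and $v\in(\pi/4,\pi/2]$ satisfy $2\sin u\sin v=1$. For small $\eta>0$, take the nodes
$$\theta_1=u-\eta,\qquad\theta_2=2u-\eta,\qquad\theta_3=u+v,\qquad\theta_4=u+v+\eta.$$
Here we have shifted the angular variable, writing $\theta=\arctan x+u+v/2$. The inputs then lie in $[-\tan(v/2+\eta),\tan(v/2+\eta)]$, and the shifted interval $I$ contains $0$.

Let $L=\cos$. On the three cells, let $P$ equal respectively
$$\cos(\cdot-2u+2\eta),\qquad\cos(\cdot-2u),\qquad\frac{\cos(v-u)}{\sin\eta}\,\sin(\theta_4-\cdot).$$
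This pair is as in (S4), and $|P|\le1$. The function $Q=P-L$ behaves as follows.

- On the first cell, $Q=2\sin(u-\eta)\sin(\cdot-u+\eta)$ takes values in $[0,1)$.
- On the second, $Q=2\sin u\sin(\cdot-u)$ is positive and increases to $1$.
- On the third, for small $\eta$, it decreases from $1$ to $-\cos\theta_4>-1$.

So $\varphi$ is feasible, and it equals $1$ at the four points $0$, $2u-2\eta$, $2u$ and $\theta_3+\pi$. Generate the labels by the measure $\mu$ with unit masses at these points. By Lemma 2, $f_\mu$ is a minimiser. It has four kinks, whereas $d_2,d_3>0$ gives $B=1$. Taking $v=\pi/3$ proves item 4.

For item 5, take $u=\pi/6$ and $v=\pi/2$. The inputs lie in $[-c,c]$ for small $\eta$. Define $G(\theta)=\sigma(\sin(2\pi/3-\theta))$ on $I\setminus(0,\pi/3)$, so that $G(0)=G(\pi/3)=\sqrt3/2$. Set $G(\pi/3-2\eta)=-\sqrt3/2$, and extend $G$ by sinusoids on the two remaining intervals.

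The difference between $G$ and the neuron $\theta_3+\pi$ vanishes to the left of $0$. It has kinks only at $0$, $2u-2\eta$ and $2u$. So $G$ is a non-zero combination of the four neurons of $\mu$.

By (S1), $G$ vanishes at the midpoints $\theta_1$ and $\theta_2$ of the two intervals. It also vanishes at $\theta_3$ and $\theta_4$. Adding any small multiple of $G$ to $f_\mu$ thus preserves interpolation and alignment, which gives infinitely many minimisers. ∎
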